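# Robust Hardness of Rare-Event Uncertainty Propagation in Nonlinear Continuous-Time Models

Claude

*Autonomous unpublished manuscript*

## Abstract

One may hope to make uncertainty propagation through a learned ordinary differential equation (ODE) tractable by choosing the architecture well. We prove an obstruction that does not depend on the architecture. Consider smooth vector fields on the closed unit cube that are tangent to its faces, with a uniform initial state, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. In every dimension $n\ge9$ there is a set of such fields, open in the $C^\infty$ topology and dense in the supremum norm, whose members are individually intractable. For each of them and each $\alpha<1$, the probability of a given box at time $\tau$ cannot be approximated within a factor $\exp(\tau^\alpha)$ in time polynomial in $\tau$ and the bit length of the box. Every model class that is smoothly universal on the closed cube contains such a field. For reach-avoid events we prove hardness from dimension three on, for every flow with a transverse homoclinic orbit that satisfies a generic condition on periods.

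## 1 Introduction

A learned ODE is often used to bound the probability that an uncertain state lies in a region $R$ at a future time $\tau$. Sampling is ineffective when this event is rare. The modeler is, however, free to choose among many vector fields that fit the data. This paper asks: *can that freedom be used to make rare-event probabilities computable in polynomial time, without giving up universal approximation?*

The question comes from Amorese and Lahijanian [1]. They map the state to the unit cube, learn a Bernstein polynomial field tangent to the faces, and expand the volume of the backward image of $R$ in a Taylor series. They also list properties that a regressor needs for this procedure, and propose a search for other regressors that have them.

Existing lower bounds leave the question open. In the NP-hardness results of [2, 3], the system is part of the input. Fixed systems can simulate Turing machines [4], but a learner need not reproduce any particular system exactly. The simulations of [5] tolerate a fixed perturbation by storing the tape in unbounded coordinates. Bournez [6] obtains a fixed polynomial field on a compact domain with a PSPACE-complete prediction problem, under a tolerance that shrinks with the instance; see also [7, 8]. To exclude every universal class, one needs an entire open set of hard fields.

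Machine simulation is an unpromising route to such a set. Cotler and Rezchikov [9] prove that Axiom A diffeomorphisms cannot robustly simulate a universal machine, and they conjecture the same for generic diffeomorphisms.

Our proof simulates no machine. A horseshoe generates all binary itineraries. Because the faces of the cube are invariant, the logarithms of the distances to them accumulate sums along each itinerary. Five such sums record the gaps between consecutive ones and the sums of adjacent gaps. Finding an itinerary with prescribed records is NP-complete. A perturbation of the field only changes finitely many coefficients in the records, and the choice of $R$ compensates for this. The use of exponentially small corrections along homoclinic excursions is inspired by work of Field, Melbourne and Török on mixing [10].

The contributions are as follows. The first three assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

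i. For $n\ge9$, we construct a $C^\infty$-open, uniformly dense set of fields for which box probabilities cannot be efficiently approximated within $\exp(\tau^\alpha)$ for any $\alpha<1$ (Theorem 7). A factor $e^{O(\tau)}$ is trivial.

ii. In these dimensions, no class that is smoothly universal on the closed cube consists of tractable models (Corollary 8).

iii. Reach-avoid probabilities are hard for every flow with a nondegenerate transverse homoclinic orbit (Theorem 9).

iv. We give a counterexample to the convergence claim in [1], and a repair for polynomial fields whose cost is exponential in $\tau$ (Section 3).

### 1.1 Notation

A *box* is a product of closed intervals with rational endpoints. The flow of $f$ is $\phi_f^t$. The standard basis vectors are $\mathbf e_j$, the vector of ones is $\mathbf 1$, and logarithms of vectors are taken componentwise. The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the field but never on the problem instance. We use the stable manifold theorem, the inclination lemma and the linearization of one-dimensional contractions in their standard forms [11].

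## 2 Problem Formulation

As in [1], the Gaussian initial law is made uniform by applying its distribution functions to the coordinates. Models then belong to the space $\mathcal X_n$ of $C^\infty$ fields on $[0,1]^n$ with

$$f_i(\xi)=0\quad\text{whenever }\xi_i\in\{0,1\}.\tag{1}$$

We give $\mathcal X_n$ the topology of convergence in every $C^k([0,1]^n)$. By Liouville's formula, the probability of $R$ at time $\tau$ is

$$P_f(R,\tau)=\operatorname{Vol}(\phi_f^{-\tau}R)=\int_R\exp\Big(-\int_0^\tau(\nabla\cdot f)(\phi_f^{-t}\xi)\,dt\Big)d\xi.\tag{2}$$

**Definition 1 (Universal class).** A class $\mathcal F\subseteq\mathcal X_n$ is *universal* if it is dense in $\mathcal X_n$.

Bernstein polynomial fields with rational coefficients that satisfy (1) are universal. To see this, approximate $f_i/(\xi_i(1-\xi_i))$ by polynomials.

**Problem 1.** Fix $f\in\mathcal X_n$ and $\alpha\in(0,1)$. Given a box $R\subset(0,1)^n$ of positive volume and an integer $\tau\ge1$, return a number within $\tau^\alpha$ of $\log P_f(R,\tau)$.

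An algorithm is *efficient* if it runs in time polynomial in the input size, defined as $\tau$ plus the bit length of the input. It may use polynomially many bits of advice that depend on $f$ and the input size. This permits arbitrary offline processing of the model, and it covers bounded-error randomized algorithms. The assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ holds unless the polynomial hierarchy collapses [12].

Problem 1 asks for very little. By (2), the answer $\log\operatorname{Vol}R$ already has error at most $\tau\sup|\nabla\cdot f|$.

## 3 Uncertainty Propagation over Short Horizons

Let $\Gamma_0=1$ and $\Gamma_k=\nabla\cdot(\Gamma_{k-1}f)$. By [1, Lemma 1], the $k$-th derivative of $P_f(R,\cdot)$ at zero is $(-1)^k\int_R\Gamma_k$. Theorem 2 of [1] asserts that, for polynomial fields, the resulting series converges for all times.

That assertion is false. For $f(\xi)=\xi(1-\xi)$ and $R=[1/4,1/2]$,

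$$P_f(R,t)=\frac1{1+e^t}-\frac1{1+3e^t},$$

which has a pole at $t=i\pi$. Convergence can be restored by the classical conformal change of time of Poincaré and Sundman [13].

**Proposition 1.** *Fix a polynomial field $f\in\mathcal X_n$ with rational coefficients. Upper and lower bounds on $P_f(R,\tau)$ with relative error $\varepsilon$ can be computed in time polynomial in $e^\tau$, $\log(1/\varepsilon)$ and the bit length of $R$.*

*Proof.* Real orbits stay in the cube. The complex existence theorem therefore extends them, with a common bound, to a strip $|\operatorname{Im}t|<a$, where we take $a$ rational. By (2), $|P_f(R,t)|\le e^{C|t|}\operatorname{Vol}R$ on this strip.

Put $t=a\operatorname{artanh}w$. Then $e^{-t^2}P_f(R,t)$ is holomorphic in $|w|<1$ and bounded by $C\operatorname{Vol}R$, so its Taylor coefficients obey the same bound. Also $P_f(R,\tau)\ge e^{-C\tau}\operatorname{Vol}R$. Truncation at order $k$ thus has relative error at most

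$$Ce^{\tau^2+C\tau}\frac{w^k}{1-w},\qquad w=\tanh(\tau/a)\le1-e^{-2\tau/a}.$$

Hence $k=e^{O(\tau)}\log(2/\varepsilon)$ suffices. The coefficients are obtained by composing power series from the integrals $\int_R\Gamma_j$, $j\le k$. In fixed dimension this is rational arithmetic of polynomial size. ∎

Thus rarity alone is no obstacle at logarithmic horizons. We now turn to polynomial horizons.

## 4 Choosing a Reference System

### 4.1 Weighted Volumes

For $g\in\mathcal X_8$ and a smooth function $h$, define

$$A(R,\tau)=\frac1{\operatorname{Vol}R}\int_R\exp\Big(\int_0^\tau h(\phi_g^t\xi)\,dt\Big)d\xi.$$

Let $n\ge9$, and write points as $(\xi,s)\in[0,1]^8\times[0,1]^{n-8}$. Given $f\in\mathcal X_n$, let $g$ and $h$ be the restrictions of $-f$ and $-\nabla\cdot f$ to the invariant face $s=0$. Put $R'=R\times[\delta,2\delta]^{n-8}$, where $\delta=2^{-C\tau}$ and $C$ is a large integer. Grönwall's inequality and (2) give

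$$\log P_f(R',\tau)=\log\operatorname{Vol}R'+\log A(R,\tau)+O(1).\tag{3}$$

The pair $(g,h)$ depends continuously on $f$. Every pair occurs, namely for

$$-f=\big(g,\ s_1(1-s_1)(h-\nabla\cdot g),\ 0,\dots,0\big).\tag{4}$$

It therefore suffices to construct a pair $(g_*,h_*)$ all of whose neighbors are hard.

### 4.2 A Horseshoe with Five Counters

Let $\mu=e^{-100}$ and $D=[-2,2]\times[-5,5]$. For $j=0,1$, let $H_j=\{(x,y)\in D:|y-j|\le3\mu\}$. Take a smooth orientation-preserving Smale horseshoe $F:D\to\operatorname{int}D$ with

$$F=(x/5,\ y/\mu)\ \text{ near }H_0,\qquad F=(1-x/5,\ (1-y)/\mu)\ \text{ near }H_1,$$

which maps the rest of $D$ into $\{|y|\ge3\}$.

Realize $F$ as the time-one map of a compactly supported isotopy of a disc containing $[-6,6]^2$. Suspend it to a flow on a solid torus with phase $\sigma\in\mathbb R/\mathbb Z$ and $\dot\sigma=1$, letting $(x,y)$ move only when $\sigma\in[3/4,7/8]$. Embed the torus in $(0,1/2)^3$, by a homothety near $(x,y,\sigma)=0$. Extend the flow to all base points $b\in[0,1]^3$.

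The other five coordinates $u\in[0,1]^5$ are *counters*. For $u_i\le1/4$ they obey $\dot u_i=a_i(b)u_i$, where $a_i\ge1$ is smooth. On the torus we take $a_i=100$ except when $\sigma\in(1/2,3/4)$. On that interval we adjust the rates so that one revolution adds to $z=\log u$ the vector

$$100\cdot\mathbf 1\ \text{ near }H_0,\qquad100\cdot\mathbf 1+\mathbf e_1+x\mathbf e_2+x^2\mathbf e_3\ \text{ near }H_1.\tag{5}$$

Complete this to a field $g_\circ\in\mathcal X_8$ whose $i$-th component is negative wherever the $i$-th coordinate equals $1/2$. Then $[0,1/2]^8$ is forward invariant for all nearby fields.

### 4.3 A Detector

The detector gives a large weight to orbits whose counters hit a target accurately. Let $z_*=-1000\cdot\mathbf 1$, and define the *window*

$$W=\{\sigma=0,\ |x|\le5,\ |y|\le1,\ \|z-z_*\|_\infty\le10\}.$$

In the plane $\{(x,y,z)=(x,0,z_*-x\mathbf e_4-r\mathbf e_2)\}$, choose a smooth closed convex curve $\mathcal T_*\subset\{|x|\le4,\ 0\le r\le1\}$. Its part over $|x|\le3$ is to consist of a *main arc* $r=0$ and a *return arc* $r=1$.

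In the flow box $W\times[0,1/2]$, cap the cylinder $\mathcal T_*\times[0,1/3]$ to obtain a smooth disc with boundary $\mathcal T_*$. Modify $g_\circ$ inside a compact set $\mathcal M\subset\operatorname{int}W\times(1/4,1/2)$ so that:

- the flow on this disc runs radially from $\mathcal T_*$ to an equilibrium $q$;
- in a chart near $q$, the field is linear with matrix $\operatorname{diag}(-I_2,I_6)$;
- one unstable orbit of $q$ converges to a hyperbolic sink $q'$.

To do so, prescribe the field near $q$ and $q'$, along the disc, and along a connecting arc, and extend by a partition of unity. Call the result $g_*$.

Let $U\subset\mathcal M$ be a product of small stable and unstable balls at $q$. Take it so thin that the backward orbit of each entrance point reaches $W$ in bounded time without meeting $U$ again. Let $U'\subset\mathcal M$ be a disjoint small trapping ball at $q'$. Choose a smooth $h_*\le100$ that equals $100$ near $q$, equals $0$ near $q'$, and equals $-1$ outside $U\cup U'$.

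From now on, $(g,h)$ is any pair in a small neighborhood of $(g_*,h_*)$. We shrink this neighborhood finitely many times, independently of the instance. The equilibria persist and keep their names. The stable manifold of $q$ meets $W$ in a curve $\mathcal T$ that is smoothly close to $\mathcal T_*$. Subtracting $h(q')$ from $h$ changes $\log A$ by a fixed multiple of $\tau$, so we assume $h(q')=0$. Then $h\le-1/2$ outside $U\cup U'$.

**Lemma 2.**

*(a) An orbit meets $W$ at most once. If it starts with $z_1<-1010$, it cannot enter $\mathcal M$ before meeting $W$.*

*(b) Along the orbit of $\xi\in W$, for all $t\ge0$,*
$$\int_0^th\le C+103\log^+\frac1{\operatorname{dist}(\xi,\mathcal T)}.$$

*(c) Fix a $C^1$ six-dimensional disc in $W$ that crosses $\mathcal T$ transversally at $\xi_*$. For each large $T$ there is a ball in $W$ of radius $ce^{-1.01T}$, centered on this disc within $Ce^{-0.99T}$ of $\xi_*$, from which $\int_0^th\ge99T-C$ for all $t\ge T+C$.*

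*Proof.* (a) We have $z_1\le-990$ on $W$ and $z_1\ge-985$ on $\mathcal M$. The level $z_1=-988$ can only be crossed upward, and every orbit from $W$ crosses it within time $1/4$. This proves the first statement. Until it enters $\mathcal M$, an orbit follows the field $g_\circ+(g-g_*)$. Backward orbits of that field from $\mathcal M$ meet $W$ before $z_1$ drops below $-1010$.

(b) Each visit to $U$ is preceded by its own crossing of $W$, so there is at most one visit. Inside $U$, the distance from the local stable manifold grows at exponential rate at least $0.99$. A visit of duration $T$ therefore requires $\operatorname{dist}(\xi,\mathcal T)\le Ce^{-0.99T}$, and it contributes at most $101T$. Inside $U'$ the orbit converges exponentially to $q'$, which contributes $O(1)$. Elsewhere $h<0$.

(c) Flow the disc for a fixed time into a neighborhood of $q$ on which $h\ge99$. In that neighborhood, fix a point of the local unstable manifold that lies in the basin of $q'$. By the inclination lemma, some point of the disc stays in the neighborhood for time $T$ and ends near this fixed point. By the expansion bound in (b) and transversality, it started within $Ce^{-0.99T}$ of $\xi_*$. The field is $1.01$-Lipschitz in the chart. Hence a ball of radius $ce^{-1.01T}$ follows this orbit and enters $U'$ after a further bounded time. ∎

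## 5 Propagation through Nearby Models

### 5.1 Counter Expansion

Let $G$ be the return map to $\sigma=0$ of $g_\circ+(g-g_*)$, on $D\times[0,e^{-500}]^5$. By Lemma 2(a), it describes orbits that start with small counters until they meet $W$. The counters increase, so an orbit that meets $W$ was in this domain at all earlier returns. Primes denote values after one application of $G$.

The next lemma removes the perturbation from the symbol $0$. Its proof is a smooth form of Sinai's device for making a cocycle one-sided [14].

**Lemma 3.** *There are $\lambda$ near $1/5$, a vector $v_0$ near $100\cdot\mathbf 1$, and functions $X,Y,\zeta$ of $(x,y,u)$, $C^3$-close to $x,y,0$, with the following properties. All three functions vanish at the fixed point of $G$ in $H_0\times\{0\}$. With $Z=\log u+\zeta$, over $H_0$ we have*

$$X'=\lambda X,\qquad Z'=Z+v_0,\qquad|(Y,u)|\le2\mu\,|(Y',u')|.\tag{6}$$

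*Proof.* Put $\eta=(y,u)$. Over $H_0$, the map $G$ is close to $(x,\eta)\mapsto(x/5,\eta/\mu)$. By (1), $\log u'=\log u+\omega$, where $\omega$ is smooth up to the faces and close to $100\cdot\mathbf 1$. Extend this branch of $G$, and $\omega$, to $\mathbb R^7$. Keep them close to these models and keep $\{u=0\}$ invariant.

The stable curve of the fixed point lies in $\{u=0\}$. Straighten it and linearize $G$ along it, by a smooth change of $(x,y)$ close to the identity on a large ball. Now $G(x,0)=(\lambda x,0)$. Let $Y$ be the new $y$, and put

$$v_0=\omega(0),\qquad\zeta_0(x)=\sum_{j\ge0}\big(\omega(\lambda^jx,0)-v_0\big).$$

The functions $d_1=\lambda x-x\circ G$ and $d_2=\omega+\zeta_0\circ G-\zeta_0-v_0$ are small and vanish on $\eta=0$. After a cutoff outside the region of interest, both $d_2$ and $G-(\lambda x,\eta/\mu)$ are small, compactly supported, and zero on $\eta=0$. This already gives the inequality in (6).

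The derivatives of $G^{-j}$ of order at most three are $O(6^{3j})$. The $\eta$-component of $G^{-1}$ has the form $B\eta$, where the matrix function $B$ and its first three derivatives are bounded by $2\mu$. Thus $\eta\circ G^{-j}$ is a product of $j$ such matrices applied to $\eta$. Since $d_i$ vanishes on $\eta=0$, on bounded sets we obtain

$$\|d_i\circ G^{-j}\|_{C^3}\le Cj^3(2\mu)^j6^{3j}\|d_i\|_{C^4},$$

with $C$ uniform over the neighborhood. The series in

$$X=x+\sum_{j\ge1}\lambda^{j-1}d_1\circ G^{-j},\qquad\zeta=\zeta_0-\sum_{j\ge1}d_2\circ G^{-j}$$

therefore converge in $C^3$ and are small. Telescoping gives the two identities in (6). ∎

We rename $(X,Y,Z)$ as $(x,y,z)$ and again write $\eta=(y,u)$. The notation $\pm\epsilon Q$ stands for a term of norm at most $\epsilon Q$, where $\epsilon$ can be made as small as we wish by shrinking the neighborhood.

Over $H_1$, use $(x,y',u)$ as independent variables. Then $x'$ is $C^3$-close to $1-x/5$, and $z'-z$ is $C^3$-close to the second vector in (5). Rescale $x$ by a constant near one so that $x'=1$ at the origin. Since $|u|\le|u'|$, Taylor's formula gives

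$$\begin{aligned}x'&=1+\chi x+O(x^2+|\eta'|),\qquad\tfrac12\le x'\le\tfrac32,\\ z'-z&=v_0+v_1+xv_2+x^2v_3\pm\epsilon(|x|^3+|\eta'|).\end{aligned}\tag{7}$$

Over $|x|\le5/2$, the main arc of $\mathcal T$ is a graph $(\bar y(x),\bar z(x))$ with

$$\bar z(x)=\bar z(0)-xv_4\pm\epsilon x^2.\tag{8}$$

Here $\chi$ is near $-1/5$, and $v_j$ is near $\mathbf e_j$ for $1\le j\le4$. In particular, $\chi\ne0$ and $v_0,\dots,v_4$ is a basis of $\mathbb R^5$.

Say that an orbit *arrives* if it meets $W$. A return in $D\setminus(H_0\cup H_1)$ is followed only by returns with $|y|>2$. An arriving orbit that starts in $D$ therefore has an itinerary

$$0^{k_0}\,1\,0^{k_1}\,1\cdots1\,0^{k_K},\qquad k_i\ge0,$$

of length $N=K+\sum k_i$. Let $x_i$ be the value of $x$ at the end of the block $0^{k_i}$. For $i\ge1$, (6) shows that this block starts with $|\eta|\le2(2\mu)^{k_i}\le2\lambda^{3k_i}$. Hence

$$x_i=\lambda^{k_i}\big(1+\chi x_{i-1}+O(x_{i-1}^2+\lambda^{3k_i})\big),\qquad\tfrac12\lambda^{k_i}\le x_i\le\tfrac32\lambda^{k_i}.\tag{9}$$

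Summing (6) and (7) along the itinerary gives

$$z_{\rm end}=z_{\rm start}+Nv_0+Kv_1+\sum_{i<K}(x_iv_2+x_i^2v_3)\pm\epsilon\sum_{i\le K}|x_i|^3.\tag{10}$$

The error does not grow with the number of zeros. This is what allows a fixed neighborhood to serve arbitrarily long horizons.

### 5.2 Encoding an Instance

In the problem CHAIN, we are given a set $E$ of $m$ distinct positive integers and a multiset $S$ of $m-1$ positive integers, all in unary. We ask whether $E$ has an ordering whose sums of adjacent terms form $S$.

**Lemma 4.** *CHAIN is NP-complete.*

*Proof.* Membership in NP is clear. Hulett, Will and Woeginger [15] proved that the following problem is strongly NP-complete. Given $3k$ distinct positive integers $a_i,b_j,c_l$, is there a permutation $\pi$ such that the sums $a_i+b_{\pi(i)}$ are the numbers $c_l$?

Let $d$ exceed all these integers, and let $w=3kd$. Let $E$ consist of the six classes

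$$\begin{aligned}A_i&=2w+a_i,&A_i'&=8w+a_i,&A_i''&=32w+id,\\B_j&=4w+b_j,&B_j'&=16w+b_j,&B_j''&=64w+jd.\end{aligned}$$

Let $S$ consist of all the numbers

$$A_i''+A_i,\quad6w+c_l,\quad B_j+B_j'',\quad B_j''+B_j',\quad24w+c_l,\quad A_i'+A_{i+1}''\ (i<k).$$

Given $\pi$, concatenate the blocks $A_i'',A_i,B_{\pi(i)},B_{\pi(i)}'',B_{\pi(i)}',A_i'$ for $i=1,\dots,k$. This solves CHAIN.

Conversely, a sum of two elements determines their classes. The first and third families in $S$ force $A_i$ to be adjacent to $A_i''$, and $B_j$ to $B_j''$. Each $A_i$ and each $B_j$ has at most one other neighbor. The $k$ adjacent pairs with sums $6w+c_l$ are therefore disjoint, and they define $\pi$. ∎

Fix an integer $d\ge3$. Given an instance, let $M$ bound all its numbers, so that $m\le M$. We may assume that $M$ is large, and $o(1)$ refers to $M\to\infty$. Put

$$L=M^d,\qquad\theta=\lambda^L,\qquad\nu=\lambda^M,\qquad N_*=4L+m+1+\sum_{\ell\in E}(L+M\ell),$$

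$$p_1=\theta\sum_{\ell\in E}\nu^\ell+\chi\theta^2\sum_{s\in S}\nu^s,\qquad p_2=\theta^2\sum_{\ell\in E}\nu^{2\ell},$$

$$z_c=\bar z(0)-N_*v_0-(m+1)v_1-p_1v_2-p_2v_3.$$

The query has $\tau=300N_*=O(ML)$ and $R=R_b\times R_u$. Here $R_b$ is the cube of half-width $\theta^3$ about the base position of the fixed point, and

$$R_u=\{u:\|\log u-z_c\|_\infty\le\theta^{2.5}\}.$$

All corners are rounded to rationals with relative error $\theta^4$, which affects none of the estimates below.

On $R$ we have $|u|\le e^{-90N_*}\le\theta^4$. Each point of $R$ reaches the section in time $O(\theta^3)$, forward or backward. There it has $x=O(\theta^3)$, and its $z$-coordinate is within $O(\theta^3)$ of its initial value of $\log u$.

**Lemma 5.** *Every arriving orbit from $R$ has $|N-N_*|+|K-m|\le C$. If the instance has no solution, every such orbit arrives at distance at least $c\theta^{2.1}$ from $\mathcal T$.*

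*Proof.* Let $\Delta=z_{\rm end}-\bar z(x_K)$ and $\Sigma_r=\sum_{0<i<K}x_i^r$. Note that $x_0=O(\theta^3)$. By (8) and (10), the coordinates of $\Delta$ in the basis $v_0,\dots,v_4$ are

$$\big(N-N_*,\ K-m-1,\ \Sigma_1-p_1,\ \Sigma_2-p_2,\ x_K\big)+O(\theta^{2.5})\pm\epsilon(\Sigma_3+x_K^2).\tag{11}$$

The terms of $\Sigma_1$ lie in $(0,3/2]$, so $\Sigma_3\le\frac94\Sigma_1$. Since $W$ is bounded, $|\Delta|\le C$. The third coordinate gives $\Sigma_1\le C$, and the first two then give the bounds on $N$ and $K$.

The third coordinate of $\Delta$ is also at least $-1/2$. On the return arc, the same coordinate of $z-\bar z(x)$ is near $-1$. Since $|x_K|\le3/2$, the arrival point is bounded away from all of $\mathcal T$ except the main arc. Its distance from $\mathcal T$ is therefore at least $c\min(1,|\Delta|)$.

Suppose now that $|\Delta|\le\theta^{2.1}$. We construct a solution. The third and fifth coordinates of (11) give $\Sigma_1+|x_K|=O(\theta)$. Hence $\Sigma_3=O(\theta^3)$, and the fifth coordinate improves to $x_K=O(\theta^{2.1})$. Consequently,

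$$K=m+1,\qquad\Sigma_1=p_1+O(\theta^{2.1}),\qquad\Sigma_2=p_2+O(\theta^{2.1}).\tag{12}$$

Put $r_i=\lambda^{k_i-L}$ for $1\le i\le m$. By (9), $\sum r_i=O(1)$ and

$$\Sigma_1=\theta\sum r_i+\chi\theta^2\sum_{i=2}^mr_{i-1}r_i+O(\theta^3),\qquad\Sigma_2=\theta^2\sum r_i^2+O(\theta^3).\tag{13}$$

Comparison with (12) yields

$$\sum r_i=\sum_{\ell\in E}\nu^\ell+O(\theta),\qquad\sum r_i^2=\sum_{\ell\in E}\nu^{2\ell}+O(\theta^{0.1}).$$

We have $\theta^{0.1}=o(\nu^{2M})$ and $m\nu=o(1)$. If $\ell$ is the least element of $E$, the two sums are therefore $(1+o(1))\nu^\ell$ and $(1+o(1))\nu^{2\ell}$. The inequalities

$$\frac{\sum r_i^2}{\sum r_i}\le\max r_i\le\sum r_i$$

give $\max r_i=(1+o(1))\nu^\ell$. Both $\max r_i$ and $\nu^\ell$ are integer powers of $\lambda$, so they are equal. Remove this term from both sides, which leaves the errors unchanged, and repeat. We obtain $k_i=L+M\ell_i$ for an ordering $\ell_1,\dots,\ell_m$ of $E$.

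The terms of order $\theta$ in (12) and (13) now cancel exactly. Since $\chi\ne0$,

$$\sum_{i=2}^m\nu^{\ell_{i-1}+\ell_i}=\sum_{s\in S}\nu^s+O(\theta^{0.1}).$$

If the two multisets of exponents differed, the least differing exponent would produce a discrepancy of at least $\nu^{2M}/2$. So the ordering solves CHAIN. ∎

### 5.3 Bounding the Volume

Let $\Lambda=\partial y'/\partial y$ at the fixed point, and let $\beta$ be the integral of $h$ over its periodic orbit. Then $\log\Lambda$ is near $100$ and $\beta$ is near $-1$. Put

$$J=\theta^{-3}(e^\beta/\Lambda)^{N_*}.$$

**Lemma 6.** *If the instance has no solution, then $A(R,\tau)\le J\theta^{-220}$. If it has one, then $A(R,\tau)\ge J\theta^{-270}$.*

*Proof.* Slice $R$ into segments parallel to the original $y$-axis. Each has length of order $\theta^3$ and flows to an arc in the section with $|dx|,|dz|\le|dy|$. Both branches of $G$ preserve this cone, because they expand $y$ by about $1/\mu$. The points that follow a given itinerary thus form a subarc whose images are graphs over $y$. If one of these points arrives, the whole subarc stays in the domain of $G$, since $z$ varies by at most $11$ along each image.

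At a symbol $0$, the function $y'$ vanishes on $\eta=0$, so $\partial y'/\partial x=O(|\eta|)$. Along the arc, $du/dy=O(|u|)$. Hence the stretching in $y$ is $\Lambda e^{O(|x|+|\eta|)}$. The integral of $h$ over the revolution is $\beta+O(|x|+|\eta|)$. By (6), the sum of $|x|+|\eta|$ over a block of zeros is bounded. Each symbol $1$ contributes a bounded amount to both logarithms.

By Lemma 5, the total stretching up to arrival is therefore $\Lambda^{N_*}e^{O(m)}$, and the weight is $e^{\beta N_*+O(m)}$. Consider the fraction of a segment that arrives by a given itinerary with final $y$ in an interval $I$. Weighted up to arrival, this fraction is at most

$$J\,|I|\,e^{O(m)}.\tag{14}$$

It is also at least $J|I|e^{-O(m)}$ if every value in $I$ is attained.

*No solution.* Orbits that never arrive avoid $\mathcal M$, and they contribute at most $e^{-\tau/2}\le J$. Arriving orbits do so before time $3N_*$. By Lemma 5 they use at most $(2N_*)^{m+C}=\theta^{-o(1)}$ itineraries. By Lemmas 2(b) and 5, their weight after arrival is at most $C\theta^{-216.3}$. Summing (14) over itineraries gives the upper bound.

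*A solution $\ell_1,\dots,\ell_m$.* Consider the itinerary

$$0^L\,1\,0^{L+M\ell_1}\,1\cdots0^{L+M\ell_m}\,1\,0^{3L},$$

which has $N=N_*$ and $K=m+1$. The ends of each initial arc have $y$-values of opposite signs and of order $\theta^3$, while $|u|\le\theta^4$ throughout the first block. The arc therefore stretches across both strips during that block. The image of an arc crossing either strip again covers $|y|\le2$. By (6) and (7), the counters satisfy $z\le\bar z(0)+\mathbf 1$ along the way, so they stay in the domain of $G$. Thus every segment has a subarc with this itinerary whose final $y$-values cover $[-2,2]$.

The expansions (13) hold for this itinerary. Together with (9) and (10), they give

$$x_K=O(\theta^3),\qquad z_{\rm end}=\bar z(0)+(\log u_{\rm start}-z_c)+O(\theta^3).$$

Apply Lemma 2(c) to the disc $x=0$ at $\xi_*=(0,\bar y(0),\bar z(0))$, with $T=2.8\log(1/\theta)$. The resulting ball has radius at least $c\theta^{2.83}$, and its center is within $C\theta^{2.77}$ of $\xi_*$.

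The orbit lands in this ball if $\log u_{\rm start}$ lies in a suitable cube of side $\theta^{2.9}$ and its final $y$ lies in a suitable interval of length $\theta^{2.9}$. The cube corresponds to a subset of $R_u$ of relative volume at least $c(\theta^{0.4})^5=c\theta^2$. The weight after arrival is at least $c\theta^{-277.2}$. Hence

$$A(R,\tau)\ge J\theta^{2+2.9-277.2}e^{-O(m)}\ge J\theta^{-270}.\qquad∎$$

**Theorem 7.** *For every $n\ge9$ there is an open set $\mathcal H_n\subset\mathcal X_n$, dense in the supremum norm, with the following property. If Problem 1 has an efficient algorithm for some $f\in\mathcal H_n$ and some $\alpha<1$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Let $f_*$ be the field (4) for $(g_*,h_*)$, and first take $f$ near $f_*$. Choose $d\ge3$ with $\alpha(d+1)<d$, so that $\tau^\alpha=o(L)$.

The two cases of Lemma 6 differ in $\log A$ by at least $50\log(1/\theta)\ge75L$. By (3), an answer to Problem 1 for $(R',\tau)$ therefore decides CHAIN. The box $R'$ has $O(\tau)$ bits. The box and the decision threshold are computable in polynomial time from $O(L)$ digits of the following constants: $\lambda$, $\chi$, $v_0,\dots,v_4$, $\bar z(0)$, $\Lambda$, $\beta$, the fixed point, and the original value of $h(q')$. These depend only on $f$ and are supplied as advice. Lemma 4 now gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

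For density, take any $f\in\mathcal X_n$ and a small rational $\rho>0$. Use a cutoff to form $f_\rho\in\mathcal X_n$ that equals $\rho f_*(\cdot/\rho)$ on $[0,3\rho/4]^n$ and equals $f$ outside $[0,\rho]^n$. Since $f(0)=0$, we have $\sup|f_\rho-f|=O(\rho)$.

After rescaling, any field sufficiently near $f_\rho$ agrees on $[0,2/3]^n$ with a field near $f_*$. All orbits used in the reduction stay in $[0,1/2]^n$, so the probabilities of the rescaled queries are simply multiplied by $\rho^n$. Thus a neighborhood of each $f_\rho$ is hard. Let $\mathcal H_n$ be the union of these neighborhoods. ∎

**Corollary 8.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and $n\ge9$. Every universal class contains a model for which Problem 1 has no efficient algorithm, for any $\alpha<1$. If the true field lies in $\mathcal H_n$, every sequence of estimates that converges to it in $\mathcal X_n$ eventually consists of such models.*

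*Proof.* A dense class meets every nonempty open set. A sequence converging to a point of an open set eventually lies in that set. ∎

In particular, there are hard Bernstein polynomial models with rational coefficients. Refitting such a model with another smoothly convergent architecture eventually reproduces the hardness.

## 6 Reach-Avoid Probabilities

Theorem 7 uses the faces of the cube to restrict the itineraries. If the event includes obstacles, these can play that role, and time itself can serve as the counter. No specially designed system is then needed.

Let a $C^2$ field have a hyperbolic periodic orbit of period $p$ and a transverse homoclinic orbit, both in the open cube. Such fields exist for every $n\ge3$. Choose a small flat box $\Pi$, transverse to the flow and disjoint from the periodic orbit, which the homoclinic orbit meets exactly once, in its relative interior.

We use the Birkhoff–Smale–Shilnikov description of the nearby orbits [11, 16]. Each two-sided sequence $\mathbf k$ of sufficiently large integers determines a point $\pi(\mathbf k)\in\Pi$. Its orbit makes $k_i$ turns around the periodic orbit between crossings $i$ and $i+1$ of $\Pi$. Let $T(\mathbf k)$ be its first return time, and let $T_k$ be this time for the constant sequence $k$.

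For large $L$ and sequences with entries in $[L,6L]$, two standard estimates hold.

- **(H1)** If $\mathbf k$ and $\mathbf k'$ agree for $|i|\le j$, where $j\ge1$, then their points and return times differ by $O(e^{-cjL})$. This follows from hyperbolicity.
- **(H2)** A point of $\Pi$ at distance $\rho\le e^{-C_0L}$ from $\pi(\mathbf k)$ returns after the same number of turns, with error at most $e^{C_0L}\rho$ in position and time. The same holds backward in time. This follows from Grönwall's inequality.

Iterating (H2) shows that $|\pi(\mathbf k)-\pi(\mathbf k')|\le e^{-C_0(j+1)L}$ forces agreement for $|i|\le j$.

**Definition 2 (Nondegenerate homoclinic orbit).** The orbit is *nondegenerate* if there are $\kappa\in\mathbb R$ and $\gamma\in(0,1)$ such that $|T_k-kp-\kappa|$ is at most $C\gamma^k$ for all large $k$, and at least $c\gamma^k$ on an infinite set of $k$ with bounded gaps.

Field, Melbourne and Török [10] prove that, near a flow with a nontrivial hyperbolic basic set, a $C^2$-open and $C^r$-dense set of flows ($r\ge2$) has *good asymptotics*:

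$$T_k=kp+\kappa+E_k\gamma^k\cos(k\vartheta+\varphi_k)+o(\gamma^k).$$

Here $E_k$ is bounded and $\liminf|E_k|>0$. Either $\vartheta=\varphi_k=0$, or $\vartheta\in(0,\pi)$ and $\varphi_k$ stays within $\pi/12$ of a constant. A nontrivial rotation of $\mathbb R/\pi\mathbb Z$ leaves any interval of length $\pi/4$ in bounded time. Good asymptotics therefore imply Definition 2.

**Theorem 9.** *Fix a $C^2$ field with a nondegenerate transverse homoclinic orbit. Given boxes $R_0,R$, a finite union $\mathcal O$ of possibly flat boxes, and a rational $\tau$, consider the event*

$$\xi\in R_0,\qquad\phi_f^t(\xi)\notin\mathcal O\ \text{ for }0\le t\le\tau,\qquad\phi_f^\tau(\xi)\in R.$$

*There is a constant $C$ such that no efficient algorithm distinguishes probability zero from probability at least $e^{-C\tau}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* We reduce from Exact Cover by 3-Sets [17], with ground set $\{1,\dots,s\}$ and triples $Q_1,\dots,Q_m$. Assume that $m+s$ is large, and put $L=(m+s)^3$.

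Choose $n_1<\dots<n_s$ in $[L,2L]$ from the set in Definition 2, spaced at least $m+s$ apart. The numbers

$$d_a=T_{n_a}-2T_{n_a+L}+T_{n_a+2L}$$

have modulus of order $\gamma^{n_a}$. Any nontrivial integer combination of them with coefficients bounded by $m$ is dominated by its first nonzero term, so it has modulus at least $c\gamma^{2L}$. Put $\delta=e^{-bL}$, with a constant $b>C_0+2\log(1/\gamma)$. Choose a constant integer $r$ such that (H1) gives error $O(\delta^2)$ for $j=r$.

*The sequences.* Write $[k]^j$ for $j$ copies of the entry $k$. For a bit $\omega_i$, let $w_i(\omega_i)$ be the concatenation over $a\in Q_i$ of

$$[n_a]^{2r+\omega_i}\ [n_a+L]^{2r+2-2\omega_i}\ [n_a+2L]^{2r+\omega_i}.$$

Use the entries $\ell_i=5L+i$ as labels, and put

$$\mathbf k(\omega)=\cdots\ell_0\,\ell_0\ \ell_1\,w_1(\omega_1)\ \ell_2\cdots\ell_m\,w_m(\omega_m)\ \ell_{m+1}\ \ell_{m+2}\,\ell_{m+2}\cdots.$$

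Let $t(\omega)$ be the travel time from the crossing labeled $\ell_1$ to the crossing labeled $\ell_{m+1}$.

Insert one entry $k$ in the middle of a run of at least $2r$ copies of $k$. By (H1), this adds a return time $T_k+O(\delta^2)$ and changes each other return time by $O(\delta^2)$. There are $O(m)$ entries between the two labels, and $O(m)$ insertions and deletions turn $\mathbf k(0)$ into $\mathbf k(\omega)$. Hence

$$t(\omega)=t(0)+\sum_i\omega_i\sum_{a\in Q_i}d_a+o(\delta).\tag{15}$$

*The query.* Choose a constant $j_1=50r$, and then a much larger constant $j_2$. Group all shifts of all $\mathbf k(\omega)$ by their entries in positions $|i|\le j_2$. Such a window involves boundedly many bits, so there are $O(m)$ groups, and they can be listed efficiently.

By (H1), the points of a group lie well inside an open box of half-width $\varrho=e^{-cj_2L/2}$. Call this box a *hole*. Let $\mathcal O$ be $\Pi$ minus the holes. In fixed dimension, it is a union of polynomially many flat boxes.

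Fix a small $t_0>0$. Let $R_0$ and $R$ have half-width $\delta$. Center them on the orbit of $\mathbf k(0)$, at time $t_0$ before the crossing $\ell_1$ and at time $t_0$ after the crossing $\ell_{m+1}$, respectively. Put

$$\tau=t(0)+\sum_ad_a+2t_0.$$

Round all data with error $\varrho^2$. The advice lists the admissible integers in $[L,2L]$. It also lists $\pi$, $\phi_f^{\pm t_0}\circ\pi$ and $T$, to $O(L)$ digits, for one sequence with each possible window of radius $j_2$. Its size is $L^{O(1)}$.

*An exact cover exists.* Let $\omega$ describe one. By (H1) and (15), the orbit of $\mathbf k(\omega)$ realizes the event, with margin at least $c\varrho$. By Grönwall's inequality, so does a ball of initial states of volume at least $e^{-C\tau}$.

*Some orbit realizes the event.* Each of its crossings of $\Pi$ lies in a hole. Its $j$-th crossing is therefore within $O(\varrho)$ of $\pi(\mathbf k^{(j)})$, where $\mathbf k^{(j)}$ is a shift of some $\mathbf k(\omega)$. For $j_2$ large, (H2) shows that $\mathbf k^{(j+1)}$ and the shift of $\mathbf k^{(j)}$ agree for $|i|\le j_1$. It also shows that the actual return time is $T(\mathbf k^{(j)})+O(\delta^2)$.

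The first and last crossings occur at times $t_0+O(\delta)$ and $\tau-t_0+O(\delta)$. Since $b>C_0$, their central entries are $\ell_1$ and $\ell_{m+1}$. A window of radius $j_1$ centered at a label contains the whole next word and the next label. The overlapping windows therefore spell a single sequence $\mathbf k(\omega)$.

By (H1), $\tau-2t_0=t(\omega)+O(\delta)$. Let $c_a$ be the number of chosen triples containing $a$. Then (15) gives $\sum_a(c_a-1)d_a=O(\delta)$. Since $\delta=o(\gamma^{2L})$, every $c_a$ equals one, and $\omega$ is an exact cover. ∎

Theorem 9 depends only on the field near a compact subset of the open cube. By [10], any class that approximates all smooth fields in $C^2$ on such subsets contains a model to which the theorem applies, for every $n\ge3$.

## 7 Discussion

A horseshoe is structurally stable, and its symbolic dynamics are simple. An orbit equivalence does not, however, preserve travel times or growth rates normal to a face. The hardness is carried by these quantities. This is why the results are compatible with the obstructions to machine simulation in [9].

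For the program of [1], Proposition 1 recovers convergent bounds for every polynomial model, at a cost exponential in the horizon. Theorem 7 shows that, in dimension nine and above and under its complexity assumption, no change of universal regressor makes this cost polynomial for all models. A polynomial guarantee must restrict the dynamics or the events, or weaken the notion of universality.

**Limitations.** Corollary 8 uses smooth approximation on the closed cube, as Bernstein polynomials provide. Definition 1 of [1] can also be read as requiring convergence only on interior boxes. Under that reading our obstruction covers reach-avoid events, and the single-box question remains open. It also remains open for $n\le8$ and for classes that are dense only in the supremum norm.

The hard boxes are very thin, and those of Theorem 7 lie far in the tails. The neighborhoods have fixed but very small radii. The reductions use advice because an arbitrary field in an open set need not be computable. The results concern worst-case queries and do not conflict with the experiments in [1].

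## 8 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, rare-event propagation is intractable throughout an open set of smooth models in each dimension $n\ge9$. Every architecture that is smoothly universal on the closed cube meets this set. On it, no efficient method improves the elementary error $O(\tau)$ in the log-probability to $\tau^\alpha$ with $\alpha<1$. For reach-avoid events, hardness holds generically among flows with a horseshoe.
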